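# Generating irreducible and extreme copositive matrices using the weighted stable set problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dickinson and de Zeeuw characterised the graphs whose stable set matrix is irreducible with respect to the positive semidefinite plus nonnegative cone, and asked for an extension to vertex-weighted graphs. We give this extension for arbitrary positive weights. The classical weighted Motzkin–Straus formulation yields no new irreducible matrices, so we first sharpen it, replacing the mean of the two weights on an edge by their minimum. We then characterise when the resulting matrix is irreducible with respect to the positive semidefinite cone, the nonnegative cone, and their sum. For connected unweighted graphs with stability number two or three, we show that irreducibility is equivalent to extremality. This fails for every larger stability number $a$, as the irreducible antiwebs have minimal faces of dimension $\lfloor a/2\rfloor$. Finally, every facet of the correlation polytope involving $m\ge3$ variables gives a weighted graph on $O(m^2)$ vertices whose matrix is extreme.

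**MSC:** 05C50, 05C69, 15B48, 90C25, 90C57.

**Keywords:** Copositive, Extreme, Facet-graph, Irreducible, Weighted stability number.

## 1 Introduction

The copositive cone $\mathcal{COP}^n$ consists of the symmetric $n\times n$ matrices whose quadratic form takes no negative value on the nonnegative orthant. By the theorem of Motzkin and Straus, the stability number $\alpha(G)$ of a graph with adjacency matrix $A_G$ is the least $\lambda$ for which $\lambda(I+A_G)-\mathbf 1\mathbf 1^\top$ lies in this cone [4, 15]. Each graph thus supplies a boundary point
$$Z_G=\alpha(G)(I+A_G)-\mathbf 1\mathbf 1^\top .$$

Dickinson and de Zeeuw [5, Theorem 3] proved that $Z_G$ is irreducible with respect to the positive semidefinite plus nonnegative cone exactly when $G$ is connected, $\alpha$-critical and $\alpha$-covered. They left three matters open: an extension to weighted graphs, a criterion for the positive semidefinite cone alone, and an explanation of their computations on extremality. In those computations, the irreducible antiwebs were extreme only up to stability number three. Later work has described all zeros of $Z_G$ [13] and found sum-of-squares certificates for it, including the proof of the de Klerk–Pasechnik conjecture by Baek and Vargas [1]. We know of no later work on the three questions.

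The weighted problem presents an immediate obstacle. The classical weighted formulation [2, 8] never gives an irreducible matrix unless all weights are equal (Corollary 7). In Section 3 we remove this obstacle by proving a stronger weighted Motzkin–Straus theorem, whose edge coefficient is the least possible function of the two weights.

Our main result, in Section 4, is that for arbitrary positive weights the new matrix is irreducible exactly when the weighted graph is a facet-graph, strongly critical and weakly covered. These terms are defined in Section 2. The result also treats the two cones separately, and for unit weights it recovers the theorem of [5].

Sections 5 and 6 pass from irreducibility to extremality. For connected unweighted graphs with stability number two or three, the conditions of [5] already characterise extremality. We also prove the pattern observed for irreducible antiwebs, at every order. With weights we obtain an extreme matrix from every facet of the correlation polytope that involves at least three variables.

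### Notation

We write $\mathcal S^n$, $\mathcal{PSD}^n$ and $\mathcal N^n$ for the symmetric, positive semidefinite and symmetric nonnegative matrices of order $n$. The all-ones vector is $\mathbf 1$, the unit vectors are $e_i$, and $e_{\mathcal A}=\sum_{i\in\mathcal A}e_i$. For a vector $w$ we put $w(\mathcal A)=w^\top e_{\mathcal A}$.

A *zero* of $X\in\mathcal{COP}^n$ is a vector $y\in\mathbb R^n_+\setminus\{0\}$ with $y^\top Xy=0$. It is *minimal* if the support of no other zero is strictly contained in its support.

## 2 Weighted graphs

A *weighted graph* $(G,w)$ is a simple graph on $\{1,\dots,n\}$ together with a vector $w$ of positive real weights. The set of neighbours of a vertex $j$ is $N(j)$. A *non-edge* is a pair of distinct nonadjacent vertices.

### Weighted stability number

Let $\alpha(G,w)$ be the largest weight of a stable set. Throughout, a *maximum stable set* is a stable set of this weight. We use three properties of $(G,w)$.

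- It is a *facet-graph* if the vectors $e_{\mathcal A}$ of its maximum stable sets span $\mathbb R^n$. Equivalently, $w^\top x\le\alpha(G,w)$ defines a facet of the stable set polytope.
- It is *strongly critical* if every edge $ij$ has *full strength*, meaning that $\alpha(G-ij,w)=\alpha(G,w)+\min\{w_i,w_j\}$.
- It is *weakly covered* if for every non-edge $ij$, some maximum stable set contains one of $i,j$ and at most one neighbour of the other.

Facet-graphs and the strength of an edge come from polyhedral combinatorics [7, 14]. Recall that an unweighted graph is *$\alpha$-critical* if deleting any edge raises its stability number. Following [5], it is *$\alpha$-covered* if every non-edge lies in a maximum stable set.

**Lemma 1.** *Let $(G,w)$ be a weighted graph.*

1. *An edge $ij$ with $w_i\ge w_j$ has full strength if and only if $N(j)\cap\mathcal A=\{i\}$ for some maximum stable set $\mathcal A$.*
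2. *If $(G,w)$ is a facet-graph, then $G$ is connected.*
3. *For $w=\mathbf 1$, strongly critical is equivalent to $\alpha$-critical, and weakly covered is equivalent to $\alpha$-covered.*

*Proof.* 1. A stable set of $G-ij$ with weight above $\alpha(G,w)$ contains both $i$ and $j$. Deleting $j$ from it leaves a stable set $\mathcal A$ of $G$ with $N(j)\cap\mathcal A=\{i\}$. Hence $\alpha(G-ij,w)\le\alpha(G,w)+w_j$, and equality gives the required set. Conversely, for such a set, $\mathcal A\cup\{j\}$ is stable in $G-ij$.

2. Suppose that $G$ is disconnected, and let $\mathcal U$ be a component. Then $w(\mathcal A\cap\mathcal U)$ and $w(\mathcal A\setminus\mathcal U)$ are positive constants as $\mathcal A$ ranges over the maximum stable sets. The vectors $e_{\mathcal A}$ therefore satisfy a nontrivial homogeneous linear equation.

3. The first equivalence is immediate, as is the fact that $\alpha$-covered implies weakly covered. Now let $ij$ be a non-edge, and let $\mathcal A$ be a maximum stable set containing $i$ and at most one neighbour of $j$. If $j\notin\mathcal A$, then $j$ has exactly one neighbour $k\in\mathcal A$, and $k\neq i$. Exchanging $k$ for $j$ gives a maximum stable set containing $i$ and $j$. $\square$

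## 3 Copositivity

For a weighted graph, define $M=M_{G,w}\in\mathcal S^n$ and $Z_{G,w}$ by
$$M_{ij}=\begin{cases}\min\{w_i,w_j\}&\text{if } i=j\text{ or }ij\in E(G),\\0&\text{otherwise,}\end{cases}\qquad Z_{G,w}=\alpha(G,w)M-ww^\top .$$
In particular $Z_{G,\mathbf 1}=Z_G$.

After scaling row and column $i$ by $w_i$, the theorem of Gibbons, Hearn, Pardalos and Ramana [8] gives copositivity when the edge entries of $M$ are instead at least $(w_i+w_j)/2$. That condition makes the quadratic form concave in the direction $e_i-e_j$, so that mass can be moved along one edge at a time. For our smaller entries the form is strictly convex in this direction whenever $w_i\ne w_j$. We therefore move mass from a whole neighbourhood at once.

The coefficient $\min\{w_i,w_j\}$ is known to suffice in a different formulation, the multilinear one over the unit cube (see [12]).

**Theorem 2.** *For every weighted graph, $Z_{G,w}$ is copositive. Its minimal zeros are the positive multiples of the vectors $e_{\mathcal A}$, where $\mathcal A$ is a maximum stable set.*

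*Proof.* Let $f(y)=2w^\top y-y^\top My$. On $\mathbb R^n_+$ we have $f(y)\le\sum_iw_i(2y_i-y_i^2)$, so $f$ attains its maximum there. Also $f(e_{\mathcal A})=w(\mathcal A)$ for every stable set $\mathcal A$.

Let $y$ be any maximiser whose support $\mathcal U$ is minimal under inclusion among the supports of maximisers. Then
$$(My)_i=w_i\qquad\text{for all } i\in\mathcal U.\tag{1}$$
We claim that $\mathcal U$ is stable. Suppose not. Among the vertices of $\mathcal U$ having a neighbour in $\mathcal U$, choose $v$ of largest weight, and let $\mathcal C=N(v)\cap\mathcal U$. By this choice $M_{vj}=w_j$ for all $j\in\mathcal C$.

Let $u$ agree with $y$ on $\mathcal C$ and vanish elsewhere, and put $\tau=1-y_v$. Equation (1) at $v$ gives
$$(Mu)_v=w^\top u=\tau w_v .$$
Equation (1) at $j\in\mathcal C$, after dropping nonnegative terms, gives $w_jy_v+(Mu)_j\le w_j$. Thus $(Mu)_j\le\tau w_j$, and so
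$$u^\top Mu\le\tau\,w^\top u=\tau^2w_v .$$
For $d=\tau e_v-u$ it follows that
$$d^\top Md=\tau^2w_v-2\tau^2w_v+u^\top Mu\le0 .$$
The support of $d$ lies in $\mathcal U$, so (1) gives $f(y+d)=f(y)-d^\top Md\ge f(y)$. But $y+d$ is nonnegative with support $\mathcal U\setminus\mathcal C$, contrary to the choice of $y$.

Hence $\mathcal U$ is stable, and (1) gives $y=e_{\mathcal U}$. Therefore $\mathcal U$ is a maximum stable set and $\max f=\alpha(G,w)$.

For every $x\in\mathbb R^n_+\setminus\{0\}$ we now have
$$\frac{(w^\top x)^2}{x^\top Mx}=\max_{t>0}f(tx)\le\alpha(G,w).$$
So $Z_{G,w}$ is copositive, and its zeros are the positive multiples of the maximisers of $f$. By the above, each minimal zero has the stated form. Conversely, $e_{\mathcal A}$ is a zero for each maximum stable set $\mathcal A$, and it is minimal because no maximum stable set strictly contains another. $\square$

No smaller function of the two weights can serve as the edge entry. Indeed, take a single edge with $w_1\ge w_2$ and edge entry $\mu$. The resulting matrix has $(1,1)$ entry zero and $(1,2)$ entry $w_1(\mu-w_2)$, so copositivity forces $\mu\ge w_2$.

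## 4 Necessary and sufficient conditions for a weighted graph to be cop-irreducible

Let $\mathcal K\subseteq\mathcal{COP}^n$ be a convex cone. A copositive matrix $X$ is *irreducible with respect to $\mathcal K$* if $X-Y\notin\mathcal{COP}^n$ for every nonzero $Y\in\mathcal K$. Irreducibility with respect to a sum of two such cones amounts to irreducibility with respect to each. Our main result is the following.

**Theorem 3.** *Let $(G,w)$ be a weighted graph on $n$ vertices.*

1. *$Z_{G,w}$ is irreducible with respect to $\mathcal{PSD}^n$ if and only if $(G,w)$ is a facet-graph.*
2. *$Z_{G,w}$ is irreducible with respect to $\mathcal N^n$ if and only if $(G,w)$ is strongly critical and weakly covered, and every vertex lies in a maximum stable set.*
3. *$Z_{G,w}$ is irreducible with respect to $\mathcal{PSD}^n+\mathcal N^n$ if and only if $(G,w)$ is a strongly critical, weakly covered facet-graph.*

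Extending the terminology of [5], we call the weighted graphs in statement 3 *cop-irreducible*.

Chvátal [3] proved that $(G,\mathbf 1)$ is a facet-graph whenever $G$ is connected and $\alpha$-critical. With Lemma 1, this shows that statement 3 for $w=\mathbf 1$ is [5, Theorem 3].

For general weights, connectivity cannot replace the facet condition. The path with weights $1,2,1$ is connected, strongly critical and weakly covered, but its matrix is $(e_1-e_3)(e_1-e_3)^\top$.

As in [5], the proof uses Hildebrand's criteria.

**Lemma 4** ([10, Theorem 4.5 and Corollary 4.2]). *A matrix $X\in\mathcal{COP}^n$ is irreducible with respect to $\mathcal{PSD}^n$ if and only if its minimal zeros span $\mathbb R^n$. It is irreducible with respect to $\mathcal N^n$ if and only if for all $i,j$, possibly equal, some minimal zero $y$ satisfies $y_i+y_j>0$ and $(Xy)_i=(Xy)_j=0$.*

Call a vertex $j$ *tight* for a maximum stable set $\mathcal A$ if $(Z_{G,w}e_{\mathcal A})_j=0$.

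**Lemma 5.** *Let $\mathcal A$ be a maximum stable set. Every vertex of $\mathcal A$ is tight for $\mathcal A$. If $j\notin\mathcal A$ and $\mathcal T=N(j)\cap\mathcal A$, then $w(\mathcal T)\ge w_j$, and $j$ is tight if and only if $|\mathcal T|=1$ or $w(\mathcal T)=w_j$.*

*Proof.* We have $(Z_{G,w}e_{\mathcal A})_j=\alpha(G,w)\big((Me_{\mathcal A})_j-w_j\big)$, which vanishes for $j\in\mathcal A$.

For $j\notin\mathcal A$, the set $(\mathcal A\setminus\mathcal T)\cup\{j\}$ is stable, so $w(\mathcal T)\ge w_j$. Moreover
$$(Me_{\mathcal A})_j=\sum_{k\in\mathcal T}\min\{w_j,w_k\}.$$
This equals $w_j$ if $|\mathcal T|=1$ or $w(\mathcal T)=w_j$. Conversely, suppose that it equals $w_j$. If some $k\in\mathcal T$ has $w_k\ge w_j$, then $\mathcal T=\{k\}$. Otherwise the sum is $w(\mathcal T)$. $\square$

Call a pair $i,j$ *blocked* if both vertices are tight for some maximum stable set containing at least one of them.

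**Lemma 6.** *An edge is blocked if and only if it has full strength. A non-edge is blocked if and only if some maximum stable set contains one of its vertices and at most one neighbour of the other.*

*Proof.* In both statements, sufficiency follows from Lemmas 1 and 5. For necessity, let $\mathcal A$ be a set showing that $i,j$ is blocked.

Suppose first that $ij$ is an edge with $w_i\ge w_j$. There are two cases.

1. $i\in\mathcal A$. Then $\mathcal T=N(j)\cap\mathcal A$ contains $i$. As $w_i\ge w_j$, either alternative in Lemma 5 forces $\mathcal T=\{i\}$.
2. $j\in\mathcal A$. Then $\mathcal T=N(i)\cap\mathcal A$ contains $j$. If $\mathcal T=\{j\}$, then $w_j=w(\mathcal T)\ge w_i\ge w_j$. So either alternative in Lemma 5 gives $w(\mathcal T)=w_i$. Hence $\mathcal A'=(\mathcal A\setminus\mathcal T)\cup\{i\}$ is a maximum stable set, and $N(j)\cap\mathcal A'=\{i\}$.

In each case $ij$ has full strength by Lemma 1.

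Now suppose that $ij$ is a non-edge with $i\in\mathcal A$, and let $\mathcal T=N(j)\cap\mathcal A$. If $|\mathcal T|\le1$, we are done. Otherwise $w(\mathcal T)=w_j$, and $(\mathcal A\setminus\mathcal T)\cup\{j\}$ is a maximum stable set containing $i$ and no neighbour of $j$. $\square$

*Proof of Theorem 3.* Statement 1 follows from Theorem 2 and Lemma 4. By the same two results, irreducibility with respect to $\mathcal N^n$ means that every pair is blocked. The pair $i,i$ is blocked exactly when $i$ lies in a maximum stable set, so Lemma 6 gives statement 2. In a facet-graph every vertex lies in a maximum stable set, and statement 3 follows. $\square$

We can now see why the classical formulation had to be replaced.

**Corollary 7.** *Let $\widehat M\in\mathcal S^n$ be obtained from $M_{G,w}$ by replacing the entry on each edge $ij$ with a number at least $(w_i+w_j)/2$. If $\widehat Z=\alpha(G,w)\widehat M-ww^\top$ is irreducible with respect to $\mathcal{PSD}^n+\mathcal N^n$, then $w$ is constant and $\widehat Z=w_1^2Z_G$.*

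*Proof.* Since $\widehat Z-Z_{G,w}\in\mathcal N^n$, Theorem 2 forces $\widehat Z=Z_{G,w}$. Hence adjacent vertices have equal weights. By Theorem 3 and Lemma 1, $G$ is connected. $\square$

**Example 8.** For $k\ge2$, take a clique $u_1,\dots,u_k$ and a stable set $\mathcal P=\{p_1,\dots,p_k\}$, all of weight one, and add the edges $u_ip_i$. Add a vertex $h$ of weight $k-1$ with $N(h)=\mathcal P$. The maximum stable sets have weight $k$ and are
$$\mathcal P,\qquad(\mathcal P\setminus\{p_i\})\cup\{u_i\},\qquad\{h,u_i\}\qquad(i=1,\dots,k).$$
A vector orthogonal to their incidence vectors is constant on the vertices of weight one, and is then zero. Every non-edge lies in one of these sets. By Lemma 1, the set $\mathcal P$ shows that the edges $u_ip_i$ have full strength, and $\{h,u_i\}$ does the same for $u_iu_j$ and $hp_j$ with $j\ne i$. So this weighted graph is cop-irreducible.

For $k\ge3$ its minimal zeros have supports of two different sizes. Its matrix therefore cannot be obtained from any $Z_G$ by permutation and positive diagonal scaling.

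## 5 Edge replacement

This section constructs a much larger family of weighted graphs. In Section 6 we prove that their matrices are extreme.

By a *quadratic* we mean a multilinear polynomial of degree at most two, regarded as a function on $\{0,1\}^m$. Its *roots* are the points of $\{0,1\}^m$ where it vanishes. A *facet quadratic* is a nonzero, nonnegative quadratic $q$ such that every quadratic vanishing on the roots of $q$ is a multiple of $q$. These correspond exactly to the facets of the correlation polytope, also called the Boolean quadric polytope [16].

We first remove negative product terms. Let $F$ be a graph on $m\ge3$ vertices with no isolated vertex. Call
$$q(x)=c_0-\sum_ic_ix_i+\sum_{ij\in E(F)}s_{ij}x_ix_j,\qquad s_{ij}>0,$$
*admissible* if it is nonnegative and satisfies the following conditions.

- **(A1)** Every linear combination of $1$, the $x_i$, and the $x_ix_j$ with $ij\in E(F)$ that vanishes on the roots is a multiple of $q$.
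- **(A2)** For every $i$, the roots with $x_i=1$ span $\mathbb R^m$.
- **(A3)** For all $i,j$, some root has $x_i=x_j=0$.

For $i\ne j$, (A2) shows that neither $x_j$ nor $x_i-x_j$ vanishes on all roots with $x_i=1$. With (A3), it follows that $(x_i,x_j)$ takes all four values on the roots.

We also have $c_i\ge s_{ij}>0$ for $ij\in E(F)$. To see this, take a root with $x_i=x_j=1$, change $x_i$ to zero, and use $q\ge0$.

**Lemma 9.** *Let $q$ be a facet quadratic depending on all of its $m\ge3$ variables, and let $s_{ij}$ be its coefficient of $x_ix_j$. For each $s_{ij}<0$, introduce a variable $z_{ij}$ and replace the term $s_{ij}x_ix_j$ by*
$$|s_{ij}|(1-z_{ij})(1-x_i-x_j).$$
*The resulting quadratic $q'(x,z)$ is admissible, and its roots project onto those of $q$.*

*Proof.* We use the standard auxiliary-variable identity
$$\min_{z\in\{0,1\}}(1-z)(1-x_i-x_j)=-x_ix_j .$$
It shows that $q'\ge0$. It also shows that $(x,z)$ is a root of $q'$ exactly when $x$ is a root of $q$ and each $z_{ij}$ lies in $\{1-x_i,1-x_j\}$. In particular, $z_{ij}$ is free when $x_i\ne x_j$. All product terms of $q'$ have positive coefficients.

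We need the following fact, for each $i$ and each $\varepsilon\in\{0,1\}$.

$(*)$ *An affine function $\phi$ vanishing on the roots of $q$ with $x_i=\varepsilon$ vanishes on the whole subcube $x_i=\varepsilon$.*

Let $\ell\in\{x_i,1-x_i\}$ be the indicator of this subcube. The quadratic $\ell\phi$ vanishes on all roots. If it is nonzero, then $q=\ell\psi$, where $\psi$ is a nonnegative affine function of the other variables which depends on each of them. Such a $\psi$ has at most one root in $\{0,1\}^{m-1}$. So, for any $j\neq i$, one of $\ell x_j$ and $\ell(1-x_j)$ vanishes on all roots of $q$. It is not a multiple of $q$, since $m\ge3$. This contradiction proves $(*)$.

By $(*)$, any two coordinates take all four values on the roots of $q$. A variable occurring only in a linear term would be constant on the roots. So every variable occurs in a product term, and the graph of $q'$ has no isolated vertex. We now check the three conditions.

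(A1). Consider a combination of the permitted monomials,
$$g=g_0(x)+\sum_{s_{ij}<0}z_{ij}(\beta_{ij}+\gamma_{ij}x_i+\delta_{ij}x_j),$$
which vanishes on the roots of $q'$. As $z_{ij}$ is free when $(x_i,x_j)$ is $(1,0)$ or $(0,1)$, we have $\gamma_{ij}=\delta_{ij}=-\beta_{ij}$. On the roots of $q'$ we have $z_{ij}(1-x_i-x_j)=(1-x_i)(1-x_j)$. Therefore
$$\tilde g=g_0+\sum_{s_{ij}<0}\beta_{ij}(1-x_i)(1-x_j)$$
vanishes on the roots of $q$ and is a multiple of $q$. The linear map $g\mapsto\tilde g$ is injective, because $\beta_{ij}$ is the coefficient of $x_ix_j$ in $\tilde g$. So the space of such $g$ is spanned by $q'$.

(A2). Fix a variable $\xi$ of $q'$. Suppose that the linear form $\phi(x)+\sum\beta_{kl}z_{kl}$ vanishes on the roots with $\xi=1$. Put $\varepsilon=1$ if $\xi=x_i$, and $\varepsilon=0$ if $\xi=z_{ij}$. Every root of $q$ with $x_i=\varepsilon$ extends to a root of $q'$ with $\xi=1$.

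For each variable $z_{kl}$ other than $\xi$, fact $(*)$ gives such a root with $x_k\ne x_l$. Hence $\beta_{kl}=0$. If $\xi=x_i$, then $(*)$ shows that the linear form $\phi$ vanishes on the subcube $x_i=1$, so $\phi=0$. If $\xi=z_{ij}$, then $\phi+\beta_{ij}$ vanishes on both subcubes $x_i=0$ and $x_j=0$, so $\phi=0$ and $\beta_{ij}=0$.

(A3). We may take $z_{ij}=0$ as soon as either $x_i=1$ or $x_j=1$. Thus any two distinct variables of $q'$ can be made zero by prescribing two distinct coordinates of $x$. Some root of $q$ meets this prescription. $\square$

Given an admissible $q$, we build a weighted graph $(H,w)$ as follows. Take pairwise nonadjacent *main vertices* $v_1,\dots,v_m$ with weights $c_1,\dots,c_m$. For each edge $e=ij$ of $F$, with $i<j$, add a *block* $\mathcal D_e$ of seven vertices, labelled $1,\dots,7$, each of weight $s_{ij}$. Within the block, all pairs are adjacent except
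$$14,\ 15,\ 16,\ 25,\ 26,\ 27,\ 36,\ 37,\ 47.\tag{2}$$
Join $v_i$ to $1$ and $6$, and join $v_j$ to $2$ and $7$. There are no other edges.

We call $3,4,5$ the *inner* vertices of the block, and put $\mathcal D_e^+=\mathcal D_e\cup\{v_i,v_j\}$. The relabelling $r\mapsto8-r$ preserves (2) and interchanges the roles of $v_i$ and $v_j$.

The graph on $\mathcal D_e^+$ is an $\alpha$-critical antiweb on eight vertices with one vertex split in two. Inserting a split critical graph in place of an edge is a classical operation [17, 18]. Paths are used in a similar way in [7] to pass from quadratic objectives to facet-graphs. Our block is chosen so that each inner vertex appears in every row of Table 1.

| $(x_i,x_j)$ | fillings of $\mathcal D_{ij}$ |
|---|---|
| $(0,0)$ | the nine pairs in (2) |
| $(1,0)$ | $25,\ 27,\ 37,\ 47$ |
| $(0,1)$ | $14,\ 15,\ 16,\ 36$ |
| $(1,1)$ | $3,\ 4,\ 5$ |

Table 1: The fillings of a block, that is, its largest stable subsets having no neighbour in $\{v_k:x_k=1\}$.

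**Lemma 10.** *Let $(H,w)$ be built from an admissible $q$.*

1. *The maximum stable sets are obtained by taking $\{v_k:x_k=1\}$ for a root $x$, together with any filling of each block.*
2. *The ends of each edge can be named $u,y$ so that $N(y)\cap\mathcal A=\{u\}$ for some maximum stable set $\mathcal A$.*

*Proof.* 1. Table 1 is read off from (2). The heaviest stable sets with main vertices $\{v_k:x_k=1\}$ thus have weight
$$\sum_ic_ix_i+\sum_{ij\in E(F)}s_{ij}(2-x_ix_j)=c_0+2\sum_{ij\in E(F)}s_{ij}-q(x).$$
This is largest exactly at the roots.

2. Every row of Table 1 occurs at some root. Each edge within a block, other than $35$, lies in one of the sets
$$\{4,5,6\},\quad\{5,6,7\},\quad\{1,7\},\quad\{1,2,3\},\quad\{2,3,4\}.$$
These consist of the partners in (2) of $1,2,4,6,7$ respectively. So in row $(0,0)$ we may take the filling formed by one end of the edge and the common partner. In row $(1,1)$, the filling $3$ serves for the edges $35$, $v_i6$ and $v_j7$, and the filling $5$ serves for $v_i1$ and $v_j2$. $\square$

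## 6 Extreme copositive matrices

A nonzero copositive matrix is *extreme* if the smallest face of $\mathcal{COP}^n$ containing it, its *minimal face*, is a ray. We use the following description of this face.

**Lemma 11** (Dickinson and Hildebrand [6, Theorem 17]). *The linear span of the minimal face of $X\in\mathcal{COP}^n$ consists of the $B\in\mathcal S^n$ such that $(By)_j=0$ whenever $y$ is a minimal zero of $X$ and $(Xy)_j=0$.*

By Theorem 2, for $X=Z_{G,w}$ this span is
$$\mathcal L=\{B\in\mathcal S^n:(Be_{\mathcal A})_j=0\text{ whenever $j$ is tight for the maximum stable set }\mathcal A\}.$$
The first part of the next lemma is the exchange argument familiar from [3, 5].

**Lemma 12.** *Let $(G,w)$ be a weighted graph.*

1. *Let $B\in\mathcal L$, and let $\mathcal T\cup\{u\}$ and $\mathcal T\cup\{v\}$ be distinct maximum stable sets. Then $B_{yu}=B_{yv}$ for all $y\in\mathcal T\cup\{u,v\}$.*
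2. *Suppose that $G$ has an induced path $u,v,y$ with $w_u=w_v$. If $Z_{G,w}$ is extreme, then $(G,w)$ is cop-irreducible.*

*Proof.* 1. By maximality, $u$ and $v$ are adjacent. By Lemma 5, each such $y$ is tight for both sets. Subtract the two resulting equations.

2. Write $Z=Z_{G,w}$ and $d=e_u-e_v$. We have $Z_{uy}<0$, $d^\top Zd=0$ and $(Zd)_y\ne0$. So $Z$ is neither nonnegative nor positive semidefinite. Any nonzero copositive summand of an extreme matrix is a positive multiple of it. Hence $Z$ is irreducible with respect to both cones. $\square$

### Unit weights

The antiweb $\overline W^n_t$ has vertex set $\mathbb Z_n$, with distinct vertices adjacent when their cyclic distance is less than $t$. For $2\le t\le n/2$, it is cop-irreducible exactly when $n=(a+1)t-1$ for an integer $a\geq2$, and its stability number is then $a$ [5, Lemma 2].

**Theorem 13.**

1. *Let $G$ be connected with $\alpha(G)\in\{2,3\}$. Then $Z_G$ is extreme if and only if $G$ is $\alpha$-critical and $\alpha$-covered.*
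2. *Let $G=\overline W^n_t$ with $n=(a+1)t-1$ and $a,t\ge2$. Then the minimal face of $Z_G$ has dimension $\lfloor a/2\rfloor$. In particular, $Z_G$ is extreme if and only if $a\le3$.*

For $\alpha(G)=2$ the matrix has entries $\pm1$, and that case is classical [9, 11]. Statement 2 accounts for the three non-extreme graphs in the enumeration of [5]. It also proves the pattern observed there for antiwebs with at most 27 vertices.

*Proof.* Let $G$ be cop-irreducible with $\alpha(G)\ge2$. Let $\mathcal W$ be the space of symmetric matrices $B$ that vanish on the diagonal and on the edges, and satisfy
$$\sum_{j\in\mathcal A\setminus\{i\}}B_{ij}=0\quad\text{for every maximum stable set $\mathcal A$ and every } i\in\mathcal A.\tag{3}$$
We first show that $\mathcal L=\mathbb RZ_G\oplus\mathcal W$.

Let $B\in\mathcal L$. For each edge $ij$, Lemma 1 gives a maximum stable set in which $i$ can be exchanged for $j$. Hence $B_{ii}=B_{ij}=B_{jj}$ by Lemma 12. As $G$ is connected, $B$ takes a single value on the diagonal and the edges. For $Z_G$ this value is $\alpha(G)-1\ne0$, so exactly one multiple of $Z_G$ can be subtracted from $B$ to leave an element of $\mathcal W$.

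Conversely, let $B\in\mathcal W$, and let $j\notin\mathcal A$ be tight for $\mathcal A$. By Lemma 5, $j$ has one neighbour in $\mathcal A$. Exchanging it for $j$ gives a maximum stable set $\mathcal A'$, and $(Be_{\mathcal A})_j=(Be_{\mathcal A'})_j=0$. So $B\in\mathcal L$.

We now prove the two statements.

1. A connected graph that is not complete has an induced path on three vertices, so necessity follows from Lemma 12.

   For sufficiency, let $B\in\mathcal W$. For a maximum stable set $\{i,j\}$, equation (3) says that $B_{ij}=0$. For a maximum stable set $\{i,j,k\}$, it says that
   $$B_{ij}+B_{ik}=B_{ij}+B_{jk}=B_{ik}+B_{jk}=0,$$
   so all three entries vanish. Every non-edge lies in a maximum stable set, and hence $\mathcal W=\{0\}$.

2. For a non-edge $ij$ we can write $j=i+rt+\sigma$ in $\mathbb Z_n$, with unique $1\le r\le a-1$ and $0\le\sigma\le t-1$. Put $\rho(i,j)=r$. Since $n-(rt+\sigma)=(a-r)t+(t-1-\sigma)$, we have $\rho(j,i)=a-r$.

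   The $a$ cyclic gaps of a maximum stable set are each at least $t$, and they sum to $at+t-1$. So if $j$ is the $r$th successor of $i$ in such a set, then $\rho(i,j)=r$. Consequently, setting $B_{ij}=\beta_{\rho(i,j)}$ on the non-edges defines an element of $\mathcal W$ exactly when
   $$\beta_r=\beta_{a-r}\ \text{ for all } r,\qquad\sum_{r=1}^{a-1}\beta_r=0.\tag{4}$$

   We claim that every $B\in\mathcal W$ has this form. Fix $i$ and $r$. For each $0\le\sigma\le t-1$, the set
   $$\{i+kt:0\le k<r\}\ \cup\ \{i+rt+\sigma\}\ \cup\ \{i+kt+t-1:r<k<a\}$$
   is a maximum stable set. By (3), the entry $B_{i,\,i+rt+\sigma}$ does not depend on $\sigma$. Call it $\beta_r(i)$.

   As $t\ge2$, the vertex $j=i+rt+1$ satisfies $\rho(i,j)=\rho(i+1,j)=r$. Symmetry of $B$ then gives
   $$\beta_r(i)=\beta_{a-r}(j)=\beta_r(i+1).$$
   So $\beta_r(i)$ does not depend on $i$, which proves the claim. The solution space of (4) has dimension $\lfloor a/2\rfloor-1$, and therefore $\dim\mathcal L=\lfloor a/2\rfloor$. $\square$

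### General weights

The matrices of Example 8 are extreme for every $k\ge2$. To see this, let $B\in\mathcal L$. By Lemma 12, $B$ takes a single value on the diagonal and edge positions among the vertices of weight one. Subtracting a multiple of $Z_{G,w}$, we may take this value to be zero.

The set $\{h,u_j\}$ then gives $B_{hu_j}=B_{hh}=0$. It also gives $B_{p_iu_j}=-B_{p_ih}$ for $i\ne j$, since $p_i$ is tight for it. Lemma 12 gives $B_{p_ip_j}=B_{p_iu_j}$. Finally $0=(Be_{\mathcal P})_{p_i}=-(k-1)B_{p_ih}$, and so $B=0$.

We finish with the family of Section 5.

**Theorem 14.** *Let $q$ be a facet quadratic depending on all of its $m\ge3$ variables. Then there is a cop-irreducible weighted graph $(H,w)$ on at most $m+15\binom m2$ vertices such that $Z_{H,w}$ is extreme. The minimal zeros of $Z_{H,w}$, scaled to be binary and restricted to the first $m$ coordinates, are exactly the roots of $q$.*

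*Proof.* Apply Lemma 9, and build $(H,w)$ from $q'$, listing the main vertices of the original variables first. Each positive product term of $q$ contributes 7 further vertices, and each negative one contributes 15. The statement on zeros follows from Theorem 2 and Lemmas 9 and 10. Each block contains the induced path $4,3,1$, so by Lemma 12 it remains to prove extremality.

From now on, let $q$ denote the admissible quadratic and $x$ the vector of all its variables. Let $B\in\mathcal L$. We show in five steps that $B$ is a multiple of $Z_{H,w}$.

1. *Inner vertices.* Let $u$ be an inner vertex of $\mathcal D_e$, where $e=ij$. In each row of Table 1, fix a filling of $\mathcal D_e$ containing $u$.

   For another edge $f=kl$, take a root with $x_k=x_l=0$ and vary the filling of $\mathcal D_f$. Apply Lemma 12 to the groups of fillings $\{14,15,16\}$, $\{25,27\}$, $\{16,26,36\}$ and $\{37,47\}$. This shows that $B_{uy}$ has a common value $\beta_f$ for all $y\in\mathcal D_f$.

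   For every root $x$, the equation $(Be_{\mathcal A})_u=0$ now reads
   $$\sum_kB_{uv_k}x_k+\sum_{f=kl\ne e}\beta_f(2-x_kx_l)+g(x_i,x_j)=0,$$
   where $g$ is the contribution of the chosen filling of $\mathcal D_e$. Any function of two binary variables is a combination of $1,x_i,x_j,x_ix_j$. So by (A1), the left side equals $\mu_uq$ for some $\mu_u\in\mathbb R$. Comparing the coefficients of $x_kx_l$ for $kl\ne e$, and of $x_k$ for $k\notin\{i,j\}$, gives
   $$B_{uy}=-\mu_uw_y\qquad\text{for all } y\notin\mathcal D_e^+.$$

   For inner vertices $u,u'$ of different blocks, symmetry of $B$ gives $\mu_u/w_u=\mu_{u'}/w_{u'}$. There are at least two blocks, so this ratio has a single value $\lambda$. Replace $B$ by $B-\lambda Z_{H,w}$. Then $B_{uy}=0$ whenever $u$ is an inner vertex of $\mathcal D_e$ and $y\notin\mathcal D_e^+$. We will deduce that $B=0$.

2. *The other block vertices.* Let $e=ij$ and $y\notin\mathcal D_e^+$. We claim that some maximum stable set contains $y$ and omits $v_i$. If $y=v_k$, use a root with $x_k=1$ and $x_i=0$. If $y\in\mathcal D_{kl}$, note that each of $1,3,4,5,6$ occurs in a filling whenever $x_k=0$, and each of $2,7$ occurs whenever $x_l=0$. The claim then follows from (A3).

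   In this set, the filling of $\mathcal D_e$ may be any of $16$, $36$ and $14$. With labels referring to $\mathcal D_e$, Lemma 12 and step 1 give $B_{y1}=B_{y3}=0$ and $B_{y6}=B_{y4}=0$. The symmetry of the block handles $2$ and $7$. So $B_{uy}=0$ for all $u\in\mathcal D_e$ and $y\notin\mathcal D_e^+$.

3. *Within a block.* By step 2, the equation $(Be_{\mathcal A})_u=0$ for $u\in\mathcal A\cap\mathcal D_e$ involves only $\mathcal A\cap\mathcal D_e^+$.

   Row $(0,0)$ of Table 1 gives $B_{uu}=-B_{uy}=B_{yy}$ for each pair $uy$ in (2). These pairs connect all seven vertices, so there is a common value $\gamma$. Row $(1,0)$ then gives $B_{uv_i}=0$ for $u\in\{2,3,4,5,7\}$, and row $(0,1)$ gives $B_{uv_j}=0$ for $u\in\{1,3,4,5,6\}$. Row $(1,1)$ with filling $3$ now gives $\gamma=0$.

   Hence $B$ vanishes at every diagonal position and every non-edge involving a block vertex.

4. *Main vertices.* For each root with $x_i=1$, the equation at $v_i$ has become $\sum_kB_{v_iv_k}x_k=0$. By (A2), $B_{v_iv_k}=0$ for all $i,k$.

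5. *Edges.* Now $B$ is supported on the edges of $H$. For a given edge, take $u$, $y$ and $\mathcal A$ as in Lemma 10. By Lemma 5, $y$ is tight for $\mathcal A$, so $0=(Be_{\mathcal A})_y=B_{uy}$.

Thus $\mathcal L=\mathbb RZ_{H,w}$. As $Z_{H,w}\ne0$, it is extreme by Lemma 11. $\square$

A facet is determined by its roots, so it can be recovered from the matrix in Theorem 14.

## 7 Conclusion

We have sharpened the weighted Motzkin–Straus theorem and characterised, for all positive weights, when the resulting matrix is irreducible. This answers the closing question of [5] and also provides a criterion for the positive semidefinite cone alone.

For connected unweighted graphs, irreducibility and extremality coincide when the stability number is two or three, and the antiwebs separate them at every larger value. With weights, the family contains an extreme matrix for each facet of the correlation polytope involving at least three variables.

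Two questions remain. We have not found a purely combinatorial test for the extremality of $Z_G$ when $\alpha(G)\ge4$, where the proof of Theorem 13 only reduces the problem to the linear system (3). We also do not know whether an extreme $Z_{G,w}$ is always exposed, as it is for unit weights [5, Lemma 13].
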